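# WHICH REAL PROCRUSTES PROBLEMS BEHAVE LIKE THE SYMMETRIC ONE?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $A$ have full column rank. If the Frobenius norm of $AX-B$ is minimised in order to estimate a symmetric matrix, then imposing symmetry on $X$ increases the error by a factor of at most $\sqrt2$, however ill-conditioned $A$ may be. We ask which other linear spaces of real $n\times n$ matrices admit such a bound independent of $A$. For $n\ne3,4,7,8$ we find them all: they are the members of four families and their orthogonal complements. For these $n$, a factor smaller than $\sqrt n$ is possible only if the constraint is $XC=0$, or requires $XC$ to be symmetric, or skew-symmetric, with $C$ nonsingular. In each of the four excluded orders further spaces exist. The proof uses Pontryagin classes and the real K-theory of projective spaces.

*Mathematics Subject Classification:* Primary 65F20. Secondary 15A30, 57R20.

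*Keywords:* Least squares, Procrustes problem, scaled projection, spaces of matrices, vector bundle.

## 1. Introduction.

Let $P$ be a linear subspace of $\mathbb R^{n\times n}$, $n\ge2$, and let $X_P$ denote the solution of

$$\min_{X\in P}\|AX-B\|,\qquad A,B\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n, \tag{1.1}$$

in the Frobenius norm. The choice $P=\mathbb R^{n\times n}$ gives the least squares solution $X_{LS}=A^+B$. The space $\mathcal S$ of symmetric matrices gives the symmetric Procrustes solution $X_{SP}$, which is used to estimate the strain matrix of an elastic structure. We write $\mathcal K$ for the space of skew-symmetric matrices.

Higham [9] obtained $X_{SP}$ from the singular value decomposition and compared it experimentally with $X_{LS}$. His formula has the following consequence. If $A^TA=Q\operatorname{diag}(\sigma_i^2)Q^T$ with $Q$ orthogonal, then $Y=Q^TX_{SP}Q$ and $Z=Q^TX_{LS}Q$ satisfy

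$$y_{ij}=\frac{\sigma_i^2z_{ij}+\sigma_j^2z_{ji}}{\sigma_i^2+\sigma_j^2}.$$

This is a convex combination, so $\|X_{SP}\|\le\sqrt2\,\|X_{LS}\|$ for every $A$. In general, define

$$\chi(P)=\sup\{\|X_P\|/\|X_{LS}\|:\ \operatorname{rank}(A)=n,\ X_{LS}\neq0\}.$$

By linearity, $\chi(P)$ is the best constant in

$$\|X_P-X_0\|\le\chi(P)\,\|X_{LS}-X_0\|,\qquad X_0\in P.$$

Thus it measures the harm that can be done by imposing a constraint which the true matrix $X_0$ satisfies. We call $P$ *safe* if $\chi(P)<\infty$, and we ask which spaces are safe.

In section 2 we reduce safety to a constant rank condition and study the row spaces of the matrices in a safe space. Section 3 contains the main result, a list of safe spaces that is complete if and only if $n\notin\{3,4,7,8\}$. In section 4 we estimate $\chi$ for the spaces in the list. Outside the four exceptional orders, $\chi(P)<\sqrt n$ forces $P$ to be defined by $XC=0$ or to equal $\mathcal ST$ or $\mathcal KT$ with $T$ nonsingular.

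Methods for solving (1.1) are known for many $P$; see [13]. The closest earlier work on bounds concerns weighted least squares. Stewart [16] and Todd [17] proved a result, going back to Dikin, that weighted projections onto any fixed subspace are bounded over all positive diagonal weights, and O'Leary [15] identified the best bound. Forsgren and Sporre [7] allow weights from a finitely generated cone of semi-definite matrices. Our weights $I\otimes A^TA$ lie in no such cone, and boundedness depends on the subspace. Lemma 1 below adapts the ideas of these papers.

The constant rank condition and its vector bundles have been studied in representation theory, over algebraically closed fields [4, 6]. The underlying dimension function is also used for rank-metric codes [8]. The use of topology to restrict real spaces of matrices follows [2, 11]. The main contribution here is the real classification, which to our knowledge is new. Since the rank condition holds only at real points, it cannot be complexified, and the theory of algebraic bundles does not apply.

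## 2. Analysis.

We write $\Pi_U$ for the orthogonal projector onto a subspace $U\subseteq\mathbb R^n$, and $G_k$ for the Grassmannian of $k$-dimensional subspaces of $\mathbb R^n$. The matrices with columns in $V$ and rows in $W$ form the space $V\otimes W$. Put

$$P_V=\{X\in P:\operatorname{range}(X)\subseteq V\},$$

and call $P$ *uniform* if $\dim P_V$ depends only on $\dim V$.

Let $M=A^TA$. Since $\|AX-B\|^2=\|A(X-X_{LS})\|^2+\|AX_{LS}-B\|^2$, we have $X_P=\Phi_M(X_{LS})$, where $\Phi_M$ is the projection onto $P$ that is orthogonal in the inner product $\operatorname{trace}(X^TMY)$. Hence $\chi(P)$ is the supremum of the operator norms $\|\Phi_M\|$ over positive definite $M$.

**LEMMA 1.** *Let $P\ne0$, and let $\gamma$ be the infimum, over all subspaces $U$, of the nonzero singular values of the maps $\Gamma_U:X\mapsto\Pi_UX$ on $P$.*

(a) *$\gamma^{-1}\le\chi(P)\le\sqrt n\,\gamma^{1-n}$, all three being infinite if $\gamma=0$.*

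(b) *$P$ is safe if and only if it is uniform.*

(c) *If $P$ is not safe then, for all sufficiently large $\kappa$, the maximum of $\|\Phi_M\|$ subject to $\kappa_2(A)\le\kappa$ is $(\kappa+\kappa^{-1})/2$.*

**PROOF.** (a): Let $X\in P$ be a unit right singular vector of $\Gamma_U$ with singular value $c>0$, and put $s=\sqrt{1-c^2}$. The orthogonal projection of $\Pi_UX$ onto $P$ is $c^2X$. With $M=\Pi_U+\varepsilon(I-\Pi_U)$ and $Z=MX$, the normal equations therefore give

$$\Phi_M(Z)=\frac{c^2+\varepsilon^2s^2}{c^2+\varepsilon s^2}X,\qquad \frac{\|\Phi_M(Z)\|}{\|Z\|}=\frac{(c^2+\varepsilon^2s^2)^{1/2}}{c^2+\varepsilon s^2}. \tag{2.1}$$

Letting $\varepsilon\to0$ proves the lower bound.

Now let $\gamma>0$ and $M=\sum\lambda_iu_iu_i^T$, with orthonormal $u_i$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\Pi_k$ project onto the span of $u_1,\dots,u_k$. Take $Z=u_jz^T$ and $X=\Phi_M(Z)$. From $\|AX\|\le\|AZ\|$ we get $\|\Pi_jX\|\le\|Z\|$.

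For $j\le k<n$ there is $X'\in P$ with $\Pi_kX'=\Pi_kX$ and $\|X'\|\le\|\Pi_kX\|/\gamma$. As $\|A(X-Z)\|\le\|A(X'-Z)\|$,

$$\lambda_{k+1}\|u_{k+1}^TX\|^2\le\sum_{i>k}\lambda_i\|u_i^TX'\|^2\le\lambda_{k+1}(\gamma^{-2}-1)\|\Pi_kX\|^2.$$

Thus $\|\Pi_{k+1}X\|\le\|\Pi_kX\|/\gamma$, and so $\|X\|\le\gamma^{1-n}\|Z\|$. A general $Z$ is a sum of $n$ mutually orthogonal matrices of this form.

(b): The kernel of $\Gamma_U$ is $P_{U^\perp}$. If $P$ is uniform then $\Gamma_U$ has constant rank on each $G_k$, and $\gamma>0$ by compactness. Otherwise some singular value vanishes somewhere, but not identically, on a connected manifold $G_k$. It then takes every sufficiently small positive value, and $\gamma=0$.

(c): By the last remark we can arrange that $s/c=\kappa$. With $\varepsilon=\kappa^{-2}$ the ratio in (2.1) is $(\kappa+\kappa^{-1})/2$. No subspace can give more, since by Wielandt's inequality [10, Sec. 7.4] the angle between the range and kernel of $\Phi_M$ has sine at least $2/(\kappa+\kappa^{-1})$. ■

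To study uniformity we must admit rectangular matrices. For the rest of this section $P\subseteq\mathbb R^{n\times q}$ is uniform, with $q\le n$. We call $P$ *trivial* if $P=\mathbb R^n\otimes W_0$ for some $W_0$, that is, if it is defined by an equation $XC=0$.

The map $\Gamma_{V^\perp}:P\to V^\perp\otimes\mathbb R^q$ has kernel $P_V$, and the orthogonal complement of its range is $(P^\perp)_{V^\perp}$. Hence $P^\perp$ is uniform, these spaces form real analytic vector bundles over $G_k$, and

$$P\oplus(P^\perp)_{V^\perp}\cong P_V\oplus(V^\perp\otimes\mathbb R^q) \tag{2.2}$$

as bundles. A star will mark quantities belonging to $P^\perp$.

Let $V'\subset V$ have dimensions $k-1$ and $k$, and let $u\in V$ be a unit vector orthogonal to $V'$. Define the subspaces

$$E_k(V',V)=\{X^Tu:X\in P_V\},\qquad W(V)=\operatorname{span}\{X^Tv:X\in P_V,\ v\in V\}$$

of $\mathbb R^q$, and the integers

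$$\mu_k=\dim E_k=\dim P_V-\dim P_{V'},\qquad \omega_k=\max_{V\in G_k}\dim W(V).$$

Since $E_k$ has constant dimension it depends continuously on its arguments. By analyticity, $\dim W(V)=\omega_k$ on a dense open set. From (2.2), $\mu^*_{n+1-k}=q-\mu_k$. Moreover $(X^Tu)^T(Y^Tu)=\operatorname{trace}(X^TY)=0$ for $X\in P_V$ and $Y\in(P^\perp)_{V'^\perp}$, so

$$E^*_{n+1-k}(V^\perp,V'^\perp)=E_k(V',V)^\perp. \tag{2.3}$$

**LEMMA 2.** *Let $V'\subset V\subset V''$ have dimensions $k-1$, $k$, $k+1$.*

(a) *$E_k(V',V)\subseteq W(V)\subseteq E_{k+1}(V,V'')$. In particular $\mu_k\le\omega_k\le\mu_{k+1}$.*

(b) *$W(V)$ is orthogonal to $W^*(V^\perp)$.*

(c) *If $\mu_k=\mu_{k+1}$ then $E_k$ is constant. If $\mu_1=\mu_n$ then $P$ is trivial.*

**PROOF.** (a): The first inclusion is clear. For the second we use the standard differentiation argument for families of constant rank. Let $u\in V''$ be a unit vector orthogonal to $V$, and let $v\in V$ and $X\in P_V$. By uniformity there is a smooth curve $X(s)\in P_{V''}$ with $X(0)=X$ and $X(s)^T(u+sv)=0$. Hence $X^Tv=-\dot X(0)^Tu\in E_{k+1}(V,V'')$.

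(b): By (2.3), $W^*(V^\perp)$ is spanned by the spaces $E_{k+1}(V,V'')^\perp$ as $V''$ varies. Apply (a).

(c): Here the inclusions in (a) are equalities. If $V_1,V_2$ are distinct hyperplanes of $V''$, counting dimensions gives $P_{V''}=P_{V_1}+P_{V_2}$. Therefore $W(V_2)=E_{k+1}(V_2,V'')\subseteq W(V_1)$, and equality follows. Any two members of $G_k$ are joined by a chain of such pairs, so $E_k$ is constant. If $\mu_1=\mu_n$ then $E_1$ has a constant value $W_0$, and $P$ contains $\mathbb R^n\otimes W_0$, which has the same dimension as $P$. ■

Call $P$ *minimal* if it is nontrivial and every uniform space with $n$ rows and fewer than $q$ columns is trivial. Then $P^\perp$ is minimal too. For nontrivial $P$, let $r$ be the least rank of a nonzero matrix in $P$. Thus $P_V\neq0$ exactly when $\dim V\ge r$, and $\omega_r\ge r$.

**LEMMA 3.** *Let $P$ be minimal.*

(a) *If $0<\mu_k<q$ then $E_k$ is not constant. Hence $0$ and $q$ are the only values that can be repeated in $\mu_1,\dots,\mu_n$.*

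(b) *If $r+r^*\le n$ then $q=n$, and $\omega_k=k$, $\omega^*_{n-k}=n-k$ for $r\le k\le n-r^*$.*

**PROOF.** (a): Suppose $E_k$ has the constant value $W_0$, and let $P'=P\cap(\mathbb R^n\otimes W_0)$. If $\dim V\le k$ then $P'_V=P_V$. If $\dim V>k$ and $0\neq u\in V$, choose a $k$-dimensional subspace of $V$ containing $u$. This shows that $\{X^Tu:X\in P'_V\}=W_0$.

So $P'$ is uniform, with increments $\min(\mu_j,\mu_k)$. It may be regarded as a space with $\mu_k<q$ columns, so it is trivial, and $\mu_1=\mu_k$. By (2.3) the same argument applies to $P^\perp$ and gives $\mu_n=\mu_k$. This contradicts Lemma 2(c).

(b): Applying Lemma 2(b) at a generic $V$ gives

$$\omega_k+\omega^*_{n-k}\le q. \tag{2.4}$$

Hence $0<\omega_k<q$ in the stated range. Suppose that $\omega_k=\omega_{k+1}$ with $r\le k<n-r^*$. Both numbers then equal $\mu_{k+1}$, so $E_{k+1}(V,V'')=W(V'')$ is independent of $V$. For $V$ in a dense set it also equals $W(V)$, so by continuity it is independent of $V''$ for every $V$. Thus $E_{k+1}$ is constant, contrary to (a).

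It follows that $\omega_k\ge k$ throughout the range, and likewise $\omega^*_{n-k}\ge n-k$. Now use (2.4) and $q\le n$. ■

## 3. Classification.

**THEOREM 1.** *A subspace $P\subseteq\mathbb R^{n\times n}$, $n\ge2$, is safe if $P$ or $P^\perp$ has one of the following forms, where $T$ is nonsingular:*

(i) *$\{X:XC=0\}$ for some matrix $C$;*

(ii) *a nonzero space in which every nonzero matrix is nonsingular;*

(iii) *$\mathcal KT$;*

(iv) *$(\mathcal K+\mathbb RS)T$, with $S$ symmetric positive definite.*

*If $n\notin\{3,4,7,8\}$ there are no other safe spaces. For each $n\in\{3,4,7,8\}$ there are others.*

The complements of (iii) and (iv) are $\mathcal ST^{-T}$ and $\{Y\in\mathcal S:\operatorname{trace}(SY)=0\}T^{-T}$.

The main task is to show that $r$ must be $1$, $2$ or $n$. We write $w_j$ for Stiefel–Whitney classes and $p=1+p_1+\cdots$ for the total rational Pontryagin class [14]. The class $p$ is multiplicative on direct sums, $p_j(F)=0$ if $2j>\operatorname{rank}F$, and $p_1(F\otimes F')=2p_1(F)+2p_1(F')$ for bundles of rank two. We need four further standard facts.

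**(F1)** Let $L$ be the tautological line bundle over $\mathbb RP^m$. The class $\xi=[L]-1$ in real K-theory has order $2^{\varphi(m)}$, where $\varphi(m)$ counts the integers in $[1,m]$ congruent to $0,1,2$ or $4$ modulo $8$ [1]. For $m\ge3$, every bundle of rank at most two is a sum of copies of $L$ and the trivial line bundle (see [12]). Indeed, a plane bundle is determined by $w_1$ and its twisted Euler class, which lies in $\mathbb Z_2$ if $w_1=0$ and in the zero group otherwise.

**(F2)** For $m\ge3$ let $Q_m$ be the manifold of oriented planes $U\subset\mathbb R^{m+2}$, a complex quadric. It is simply connected, $H^2(Q_m;\mathbb Q)$ is spanned by the Euler class $e$ of $U$, and $e^m\ne0$. Put $t=e^2=p_1(U)$, and write $p_1(F)=\tau(F)t$ whenever $p_1(F)$ is a multiple of $t$. Line bundles are trivial, and $p_1$ of a plane bundle is the square of its Euler class. So $\tau(F)$ is defined and nonnegative when $\operatorname{rank}F\le2$.

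**(F3)** For $3\le k\le n-3$ the double cover of $G_k$ by oriented subspaces is simply connected and has $\pi_2=\mathbb Z_2$. Its second integral cohomology therefore vanishes, and every bundle of rank at most two on it is trivial.

**(F4)** Let $a=\lfloor k/2\rfloor$ and $b=\lfloor(n-k)/2\rfloor$. On $G_k$, the Pontryagin classes of the tautological bundles $U$ and $U^\perp$ generate the algebra with defining relation $p(U)p(U^\perp)=1$ [5]. This is the rational cohomology of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$, with degrees doubled. There, each product of special Schubert classes in the top degree is a nonnegative multiple of the class of a point, and the $a$th power of the $b$th is that class. Consequently, if $q\ge\max(a,b)$, then $p(U^\perp)^q$, and by symmetry $p(U)^q$, has a nonzero component in degree $4ab$.

In Lemmas 4–8, $P\subseteq\mathbb R^{n\times q}$ is nontrivial and uniform, with $q\le n$ and $n\ge5$. We denote by $N$ the bundle with fibre $P_R$ at $R\in G_r$, and by $l$ its rank.

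Suppose that $2\le r<n$, and restrict $N$ to the space $\mathbb RP^r$ of hyperplanes in a fixed $(r+1)$-dimensional subspace. There $R\oplus L$ is trivial. Let $H$ be the tautological line bundle over the projective bundle of $N$. Each nonzero $X\in P_R$ has rank $r$, so $v\otimes X\mapsto X^Tv$ embeds $R\otimes H$ in the trivial bundle $\mathbb R^q$. With $x=w_1(L)$ and $h=w_1(H)$,

$$w_1(R\otimes H)=x+rh,\qquad w_2(R\otimes H)=x^2+(r-1)xh+\binom r2h^2. \tag{3.1}$$

By the Leray–Hirsch theorem, $1,h,\dots,h^{l-1}$ are independent over $H^*(\mathbb RP^r;\mathbb Z_2)$.

**LEMMA 4.** *If $2\le r<n$ and $\omega_r=r$, then $W(R)$ is a bundle of rank $r$ over $G_r$, and $l\le2$. If also $r$ is odd then $l=1$.*

**PROOF.** For each nonzero $X\in P_R$, the map $X^T:R\to W(R)$ is injective, and hence bijective. So $W(R)$ has constant dimension, and $R\otimes H$ is its pull-back. Both classes in (3.1) thus come from $\mathbb RP^r$. If $l\ge2$, the first shows that $r$ is even. If $l\ge3$, the second then gives $x=0$, which is false. ■

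**LEMMA 5.** *If $r=n-1$ then $n=7$ or $n=8$.*

**PROOF.** Over $G_{n-1}=\mathbb RP^{n-1}$, with $L=R^\perp$, the map $\Gamma_L$ shows that

$$N\oplus(L\otimes E_n)\ \text{ is trivial}. \tag{3.2}$$

We claim that $l\le2$. By Lemma 2(a), $\mu_n\ge n-1$. If $\mu_n=n-1$ then $E_n=W(R)$, and Lemma 4 applies. Otherwise $\mu_n=q=n$, and there are two cases.

If $n$ is odd, note that $R\otimes H$ has a complement of rank one in a trivial bundle, so its classes satisfy $w_2=w_1^2$. By (3.1), $xh+\binom r2h^2=0$, and hence $l\le2$.

If $n$ is even, consider $\Gamma_U:P\to U\otimes\mathbb R^n$ over $Q_{n-2}$. It is injective and $\dim P=n+l$, so its cokernel has rank $n-l$ and Pontryagin class $(1+t)^n$. As $t^{(n-2)/2}\ne0$, we have $n-l\ge n-2$. This proves the claim.

By (F1), either $N$ is trivial or it contains $L$. Note that $[L\otimes R]-(n-1)=n\xi$. If $N$ is trivial then $E_n\cong R$ or $E_n=\mathbb R^n$, and (3.2) gives $n\xi=0$. If $N$ contains $L$ then $R\otimes L$ embeds in a trivial bundle of rank $n$, so $n\xi=0$ or $(n+1)\xi=0$.

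Thus $2^{\varphi(n-1)}$ divides $n$ or $n+1$. This power of two equals $8$ for $5\le n\le8$, and exceeds $n+1$ for $n\ge9$. ■

**LEMMA 6.** *If $r,r^*\le n-2$ then $r+r^*\le n$.*

**PROOF.** Suppose $r+r^*>n$. Then $r,r^*\ge3$ and $q\ge\max(r,r^*)>n/2$. The kernel $P_{U^\perp}$ and cokernel $(P^\perp)_U$ of $\Gamma_U:P\to U\otimes\mathbb R^q$ are never both nonzero. The map is surjective for $\dim U=2$ and injective for $\dim U=n-2$. We can therefore choose $k$ with

$$2\le k\le n-3,\qquad kq\le\dim P\le(k+1)q.$$

Let $F$ be the kernel bundle over $G_k$ and $F'$ the cokernel bundle over $G_{k+1}$. Then

$$\operatorname{rank}F+\operatorname{rank}F'=q\le n,\qquad p(F)=p(U^\perp)^q,\qquad p(F')=p(U)^q.$$

By (F4), each rank is at least $2ab\ge2(a+b-1)$, with the $a,b$ of its own Grassmannian. Exactly two of $k$, $k+1$, $n-k$, $n-k-1$ are odd, so the ranks sum to at least $2n-6$. This is a contradiction for $n\ge7$.

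If $n=6$, one of the bundles lives on $G_3$ and has $p_1\ne0$, so its rank is at least $3$ by (F3). The other has rank at least $4$. If $n=5$, both pull back to bundles over $Q_3$ with $\tau=-q<0$, so both have rank at least $3$ by (F2). In each case the sum exceeds $n$. ■

**LEMMA 7.** *If $P$ is minimal, $r+r^*\le n$ and $r\le n-2$, then $r\le2$.*

**PROOF.** Suppose $r\ge3$, and put $k=n-\max(r^*,2)\ge r$. Lemmas 3(b) and 4 apply. We work over $Q_r$, identifying $\mathbb R^{r+2}$ with the span of the first $r+2$ coordinate vectors of $\mathbb R^n$. For $U\in Q_r$ let $R=U^\perp\cap\mathbb R^{r+2}$, and set

$$V_j=R\oplus\operatorname{span}(e_{r+3},\dots,e_{j+2}),\qquad r\le j\le k.$$

Write $E_j$ for $E_j(V_{j-1},V_j)$, and put

$$F=(P^\perp)_{V_k^\perp},\qquad \Psi=W^*(V_k^\perp).$$

The maps $X\mapsto X^Te_{j+2}$ give $P_{V_k}\cong N\oplus E_{r+1}\oplus\dots\oplus E_k$. Since $V_k^\perp$ is the sum of $U$ and a trivial bundle, (2.2) yields

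$$p(F)=p(N)\,p(E_{r+1})\cdots p(E_k)\,(1+t)^n. \tag{3.3}$$

We next describe $F$ and $\Psi$. If $r^*\ge2$, Lemma 4 for $P^\perp$ shows that $\Psi$ is a bundle of rank $n-k$ and that $\operatorname{rank}F\le2$. If $r^*=1$, Lemma 3 gives $\mu_1^*=1$ and $\mu^*_2=\omega_2^*=2$. So again $\Psi$ is a bundle of rank $n-k$, and now $\operatorname{rank}F=3$.

Suppose first that $r=n-2$ and $l=2$. Then $r$ is even, so $r\ge4$ and $t^2\ne0$. Here (3.3) reads $p(F)=(1+\tau(N)t)(1+t)^n$, with $\tau(N)\ge0$. Hence $p_2(F)\ne0$, which is impossible for rank at most $3$.

In every other case $l=1$ or $r\le n-3$, so $N$ is trivial over $Q_r$, by (F2) or (F3). A nowhere zero section gives $W(R)\cong R$, so $\tau(W(R))=-1$. By Lemma 2,

$$W(R)\subseteq E_{r+1}\subseteq\dots\subseteq E_k\subseteq\Psi^\perp.$$

The end terms have ranks $r$ and $k$, and $j-1=\omega_{j-1}\le\mu_j\le\omega_j=j$. Thus successive quotients have rank at most two, and (F2) gives $\tau(E_j)\ge-1$ and $\tau(\Psi)=-\tau(\Psi^\perp)\le1$. From (3.3),

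$$\tau(F)\ge n-(k-r)\ge r+2\ge5. \tag{3.4}$$

If $r^*\ge3$ then also $r^*\le n-3$, and $F$ is trivial by (F3), contrary to (3.4). If $r^*\le2$ then $F$ is a subbundle of $U\otimes\Psi$, which has rank four. By (3.4), $\operatorname{rank}F\ge2$. Its complement then has rank at most two, so

$$\tau(F)\le\tau(U\otimes\Psi)=2+2\tau(\Psi)\le4,$$

again contrary to (3.4). ■

**LEMMA 8.** *If $P$ is minimal and $r,r^*\le2$, then $q=n$ and $P$ or $P^\perp$ has the form* (iii) *or* (iv).

**PROOF.** By Lemma 3, $q=n$ and $\mu_1,\dots,\mu_n$ is strictly increasing. It therefore omits just one value $j$ from $0,\dots,n$, while the starred sequence omits $n-j$. Passing to $P^\perp$ if necessary, we may assume that $j\ge3$. Then $(\mu_1,\mu_2,\mu_3)=(0,1,2)$ and $r=2$.

First let $\dim V=3$, so that $\dim P_V=3$. For $u\in V$, the map $X\mapsto X^Tu$ on $P_V$ is represented by an $n\times3$ matrix of linear forms in $u$, of rank two at every $u\neq0$. Take a cross product of two rows that is not identically zero, and divide it by the greatest common divisor of its entries. This gives a homogeneous polynomial null vector $X(u)\in P_V$ of degree at most two. Every cross product of two rows is a polynomial multiple of $X(u)$, so $X(u)\ne0$ for $u\ne0$.

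As $P$ contains no matrix of rank one, independent vectors $u$ give independent matrices $X(u)$. If the degree were even, $X(u)/\|X(u)\|$ would embed $\mathbb RP^2$ in the 2-sphere, which is impossible. So $X(u)$ is linear.

Each column of $X(u)$ is now a linear vector field on $V$ orthogonal to $u$, and so equals $u\times t_i$ for some $t_i\in V$. With $T_V=[t_1,\dots,t_n]$ we obtain

$$P_V=\mathcal K_VT_V.$$

The matrix $T_V$ has rank three, since otherwise a nonzero $u$ in its range would give $\operatorname{rank}X(u)\le1$.

Next we join these representations. For a plane $R\subset V$ we have $P_R=\mathcal K_RT_V$, so the restriction of $T_V^T$ to $R$ is determined by $R$, up to a scalar. Any two planes through a line $\ell$ lie in a common three-dimensional space. Hence $f(\ell)=T_V^T\ell$ does not depend on the choice of $V\supset\ell$.

The map $f:\mathbb RP^{n-1}\to\mathbb RP^{n-1}$ is injective and takes projective lines onto projective lines. It therefore preserves spans and independence, and is bijective. By the fundamental theorem of projective geometry [3], $f$ is induced by a nonsingular matrix $T^T$. On each plane $R\subset V$ the maps $T^T$ and $T_V^T$ are then proportional, so $P\supseteq\mathcal KT$.

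Replacing $P$ by $PT^{-1}$, we have $P=\mathcal K\oplus(P\cap\mathcal S)$. If $\dim V=n-2$ then $W(V)\supseteq V$, and Lemma 3(b) gives

$$W(V)=V. \tag{3.5}$$

Suppose $\dim(P\cap\mathcal S)\ge2$. With eigenvalues in decreasing order, $\lambda_2+\lambda_{n-1}$ is an odd continuous function, so it vanishes at some nonzero $S\in P\cap\mathcal S$. If $S$ were semi-definite it would have rank one. Thus $\lambda_1>0>\lambda_n$.

Let $v_i$ be orthonormal eigenvectors of $S$. Choose nonzero $u_1\in\operatorname{span}(v_1,v_n)$ and $u_2\in\operatorname{span}(v_2,v_{n-1})$ with $u_i^TSu_i=0$. The projector $\Pi$ onto their span satisfies $\Pi S\Pi=0$. Hence the matrix

$$X=S+S\Pi-\Pi S\in P$$

has $\Pi X=0$ but $Xu_1=2Su_1\ne0$. This contradicts (3.5).

So $P=\mathcal K$ or $P=\mathcal K\oplus\mathbb RS$. In the second case $\dim P=\sum\mu_k$ shows that $j=n-1$, whence $\mu_1^*=0$. Then $P^\perp$ contains no matrix $uu^T\neq0$, which means that $S$ is definite. ■

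**PROOF OF THEOREM 1.** By Lemma 1 we may replace "safe" by "uniform". For $\dim V=k<n$, the dimension of $P_V$ is a fixed multiple of $k$ in case (i), zero in case (ii), and $\binom k2$ in cases (iii) and (iv). For (iv), note that $K+\alpha S$ is nonsingular when $K\in\mathcal K$ and $\alpha\ne0$. So the listed spaces and their complements are uniform.

If $n=2$, a nontrivial uniform space has $\mu_1<\mu_2$. Hence $\mu_1=0$ or $\mu_1^*=0$, which gives (ii).

Let $n\ge5$, $n\ne7,8$, and let $P\subseteq\mathbb R^{n\times q}$ be minimal. Such spaces exist with $q\le n$, since $\mathcal K$ is nontrivial. If $r=n$ or $r^*=n$, then $q=n$ and we have (ii). Otherwise $r,r^*\le n-2$ by Lemma 5, so $r+r^*\le n$ by Lemma 6, and $r,r^*\le2$ by Lemma 7. Lemma 8 now gives $q=n$ and (iii) or (iv). Since $q=n$ in every case, all nontrivial uniform subspaces of $\mathbb R^{n\times n}$ are minimal, and the list is complete.

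For $n=4$ or $8$, identify $\mathbb R^n$ with the quaternions or octonions and let $X_aw=a\operatorname{Im}(w)$. For $n=7$ let $X_aw=a\times w$, using the seven-dimensional cross product. In each case $X_a$ has range $a^\perp$ for $a\ne0$. So $P=\{X_a:a\in\mathbb R^n\}$ has $\dim P_V=1$ for all hyperplanes $V$, and $P_V=0$ for smaller $V$. It is uniform with $r=n-1\ge3$. On the other hand, every nonzero space in the list, complements included, has $r\in\{1,2,n\}$. (A space of type (ii) has dimension at most $n$, so its complement has $r\le2$.)

For $n=3$, (2.2) shows that $P$ is uniform whenever neither $P$ nor $P^\perp$ contains a matrix of rank one. This condition is open and holds for $\mathcal K+\mathbb RI$. So the uniform spaces of dimension four contain an open subset of a manifold of dimension $20$. The listed spaces of dimension four are those of type (iv), and they depend smoothly on at most $15$ parameters. ■

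## 4. Examples and discussion.

The safe spaces differ considerably in the size of $\chi$. The nonzero spaces of type (i) have $\chi=1$, since $\Phi_M$ does not depend on $M$. For the others we have the following estimates.

**THEOREM 2.** *Let $P\subseteq\mathbb R^{n\times n}$, $n\ge2$.*

(a) *If $P=\mathcal ST$ or $P=\mathcal KT$ with $T$ nonsingular, then*

$$\sqrt{1+\kappa_2(T)^2}\le\chi(P)\le\sqrt2\,\kappa_2(T).$$

(b) *If $P$ or $P^\perp$ is of type* (ii) *or* (iv), *then $\chi(P)\ge\sqrt n$. Equality holds for $P=\mathbb RI$.*

(c) *If $n\notin\{3,4,7,8\}$ and $\chi(P)<\sqrt n$, then $P$ is of type* (i), *or equals $\mathcal ST$ or $\mathcal KT$ with $\kappa_2(T)<\sqrt{n-1}$.*

**PROOF.** The adjoint of $I-\Phi_M$ is the projection onto $P^\perp$ for the weight $M^{-1}$ (cf. [7]). Complementary nonzero projections have equal norms, so $\chi(P)=\chi(P^\perp)$ when both spaces are nonzero. It suffices to treat one space from each complementary pair.

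(a): We have $\mathcal ST=T^{-T}\mathcal S$. So $T^TX_P$ is the symmetric Procrustes solution for the data $AT^{-T},B$, whose least squares solution is $T^TX_{LS}$. This gives the upper bound.

Let $u,v$ be orthonormal left singular vectors of $T$ for its largest and smallest singular values. The matrix $X=(uv^T+vu^T)T$ is orthogonal to the kernel of $\Gamma_{\mathbb Ru}$, and $\|X\|^2/\|u^TX\|^2=1+\kappa_2(T)^2$. Apply Lemma 1(a).

(b): In case (ii), a unit matrix $X\in P$ has a row of norm at most $n^{-1/2}$. Each $\Gamma_{\mathbb Re_i}$ is injective, so $\gamma\le n^{-1/2}$.

In case (iv), write $P=\mathcal KT\oplus\mathbb RX$ with $X$ a unit matrix orthogonal to $\mathcal KT$. The $n$ matrices $e_ie_i^TT^{-T}/\|T^{-1}e_i\|$ are orthonormal and orthogonal to $\mathcal KT$. One of them therefore has a projection onto $P$ of norm at most $n^{-1/2}$. On $\mathbb Re_i\otimes\mathbb R^n$ this projection is the adjoint of $\Gamma_{\mathbb Re_i}$, and it is injective because $P^\perp$ contains no matrix of rank one. Again $\gamma\le n^{-1/2}$.

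For $P=\mathbb RI$ we have $\Phi_M(Z)=(\operatorname{trace}MZ/\operatorname{trace}M)I$, so $\|\Phi_M\|\le\sqrt n$.

(c) follows from (a), (b) and Theorem 1. ■

Part (a) covers the persymmetric, Hamiltonian and skew-Hamiltonian matrices, for which $T$ is orthogonal.

Theorem 1 also determines the possible numbers of parameters. The largest dimension of a space of type (ii) is the Radon–Hurwitz number $\rho(n)$ [2]. Hence, for $n\notin\{3,4,7,8\}$ and $0\le d\le n^2$, a safe space of dimension $d$ exists exactly when $d$ or $n^2-d$ is a multiple of $n$, is at most $\rho(n)$, or equals $\binom n2$ or $\binom n2+1$. In every other dimension, every linear constraint attains the worst possible factor of Lemma 1(c).

Safety can be lost by adding further correct information to symmetry. As an illustration take $X_0=I$ and

$$A=\begin{bmatrix}1&\varepsilon\\0&\varepsilon\end{bmatrix},\qquad B=\begin{bmatrix}1&\varepsilon+\delta\\0&\varepsilon\end{bmatrix},$$

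so that one observation is in error by $\delta$. The unconstrained, symmetric and diagonal solutions have errors

$$\delta\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \frac{\delta}{1+2\varepsilon^2}\begin{bmatrix}-\varepsilon&1\\1&\varepsilon\end{bmatrix},\qquad \frac{\delta}{2\varepsilon}\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

For $\varepsilon=\delta=10^{-3}$ their norms are $0.001$, about $0.0014$, and $0.5$. In any order, the symmetric matrices with $x_{12}=0$ form an unsafe space, since it contains a matrix with range $\mathbb Re_1$ but none with range $\mathbb R(e_1+e_2)$.

We have not listed all the safe spaces for $n=3,4,7,8$. For $n\ge5$ the only step that distinguishes the exceptional orders is Lemma 5, and the octonion and cross product examples show that its conclusion cannot be improved.
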